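# A Short Convergence Proof for Two-Timescale Off-Policy Actor-Critic with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the almost sure convergence theorem of Zhang, Liu, Yao and Whiteson (2020) for the off-policy actor-critic algorithm COF-PAC. The key observation is that this theorem can be proved entirely from estimates in expectation. One elementary averaging lemma, applied once to the critics and once to the actor, replaces Konda's tracking theorem, the Poisson equations and the martingale arguments. The proof also shows that the stepsizes need not be monotone or square summable.

## 1. Introduction

Actor-critic algorithms improve a policy using value estimates that are learned at the same time. Konda (2002) established their convergence with linear critics in the on-policy setting. Off-policy versions (Degris et al., 2012; Imani et al., 2018) lacked a comparable guarantee until Zhang et al. (2020) introduced COF-PAC. Their main result, Theorem 3 of that paper, is that almost surely

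$$\liminf_t\big(\|\nabla J(\theta_t)\|-\|b(\theta_t)\|\big)\le 0,$$

where $J$ is the objective and $b$ is the bias due to the critics. The proof, however, is demanding. It first obtains almost sure boundedness and tracking for the critics from a general theorem of Konda (2002). It then treats the actor with a parameter-dependent Poisson equation, a four-term noise decomposition, martingale convergence and a partition of time into blocks.

In this paper, we prove the same theorem without these steps. We show that the critics track their targets in mean square, which takes one scalar recursion and no separate stability argument. We then compute the expected increase of $J$ on an arbitrary event determined by finitely many transitions. Such events generate all events, so the almost sure conclusion follows. The only fact we need about Markov chains is that a finite ergodic chain converges to its stationary distribution. No lemma of Zhang et al. (2020) and no stochastic approximation theorem is invoked.

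## 2. Background

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\mathbb I_B$ for the indicator of $B$. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $t\to\infty$ and hide deterministic constants and deterministic null sequences. The appendix contains all proofs.

Consider an MDP with finite state and action spaces, transition kernel $p$, reward $r(s,a,s')$ and discount $\gamma\in[0,1)$. A fixed behavior policy $\mu$ generates $S_0,A_0,S_1,A_1,\dots$, and $R_{t+1}\doteq r(S_t,A_t,S_{t+1})$. Let $d_\mu$ be its stationary state distribution, $D\doteq\operatorname{diag}(d_\mu(s))$ and $\tilde D\doteq\operatorname{diag}(d_\mu(s)\mu(a|s))$.

The target policy $\pi_\theta$ is differentiable in $\theta\in\mathbb R^K$. Its state and state-action transition matrices are $P_\theta$ and $\tilde P_\theta$. The vectors of expected one-step rewards are $r_\theta$ on states and $\tilde r$ on state-action pairs. Define

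$$\rho_\theta(s,a)\doteq\frac{\pi_\theta(a|s)}{\mu(a|s)},\qquad \psi_\theta(s,a)\doteq\rho_\theta(s,a)\nabla\log\pi_\theta(a|s)=\nabla\rho_\theta(s,a).$$

**Policy Evaluation:** Let $x(s)$ and $\tilde x(s,a)$ be feature vectors, forming the rows of $X$ and $\tilde X$. Let $i(s)\ge0$ be the interest and $\eta>0$ the ridge weight. Write $x_t\doteq x(S_t)$ and $\tilde x_t\doteq\tilde x(S_t,A_t)$. Write $\rho_t\doteq\rho_{\theta_t}(S_t,A_t)$ and $\rho_t'\doteq\rho_{\theta_t}(S_{t+1},A_{t+1})$. COF-PAC has an emphasis critic (GEM) and a value critic (GQ2):

$$
\begin{aligned}
\kappa_{t+1}&=\kappa_t+\alpha_t\big(i(S_{t+1})+\gamma\rho_tx_t^\top w_t-x_{t+1}^\top w_t-x_{t+1}^\top\kappa_t\big)x_{t+1},\\
w_{t+1}&=w_t+\alpha_t\big((x_{t+1}-\gamma\rho_tx_t)x_{t+1}^\top\kappa_t-\eta w_t\big),\\
\tilde\kappa_{t+1}&=\tilde\kappa_t+\alpha_t\big(R_{t+1}+\gamma\rho'_t\tilde x_{t+1}^\top u_t-\tilde x_t^\top u_t-\tilde x_t^\top\tilde\kappa_t\big)\tilde x_t,\\
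u_{t+1}&=u_t+\alpha_t\big((\tilde x_t-\gamma\rho'_t\tilde x_{t+1})\tilde x_t^\top\tilde\kappa_t-\eta u_t\big).
\end{aligned}\tag{1}
$$

Put $C\doteq X^\top DX$, $\tilde C\doteq\tilde X^\top\tilde D\tilde X$, $A(\theta)\doteq X^\top(I-\gamma P_\theta^\top)DX$ and $\tilde A(\theta)\doteq\tilde X^\top\tilde D(I-\gamma\tilde P_\theta)\tilde X$. The targets of the critics are

$$
\begin{aligned}
w^*_\theta&\doteq\big(A(\theta)^\top C^{-1}A(\theta)+\eta I\big)^{-1}A(\theta)^\top C^{-1}X^\top Di,\\
u^*_\theta&\doteq\big(\tilde A(\theta)^\top\tilde C^{-1}\tilde A(\theta)+\eta I\big)^{-1}\tilde A(\theta)^\top\tilde C^{-1}\tilde X^\top\tilde D\tilde r.
\end{aligned}
$$

**Control:** The objective is $J(\theta)\doteq i^\top D(I-\gamma P_\theta)^{-1}r_\theta$. Given scalar functions $\Gamma_1,\Gamma_2$, the actor update is

$$\theta_{t+1}=\theta_t+\beta_t\,\Gamma_1(w_t)\Gamma_2(u_t)\,(w_t^\top x_t)(u_t^\top\tilde x_t)\,\psi_{\theta_t}(S_t,A_t).\tag{2}$$

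Its limiting direction and bias are

$$\hat g(\theta)\doteq\sum_{s,a}d_\mu(s)\mu(a|s)\big(x(s)^\top w^*_\theta\big)\big(\tilde x(s,a)^\top u^*_\theta\big)\psi_\theta(s,a),\qquad b(\theta)\doteq\nabla J(\theta)-\hat g(\theta).$$

We take the initial parameters to be deterministic. Random initial parameters are handled by conditioning on them.

### 2.1 Assumptions

**Assumption 1.** *The state chain under $\mu$ is ergodic (irreducible and aperiodic), and $\mu(a|s)>0$ for all $s,a$.*

**Assumption 2.** *$C$ and $\tilde C$ are invertible.*

**Assumption 3.** *Each $\psi_\theta(s,a)$ is bounded and Lipschitz in $\theta$.*

**Assumption 4.** *(a) The stepsizes are positive and deterministic, with $\alpha_t\to0$, $\beta_t/\alpha_t\to0$ and $\sum_t\beta_t=\infty$. (b) Each $\Gamma_j$ is continuous and nowhere zero, and $\sup_d|\Gamma_j(d)|\,\|d\|<\infty$.*

**Remark 1.** The hypotheses of Zhang et al. (2020) imply these. Assumptions 1–3 are contained in their Assumptions 1–3. Their Robbins–Monro conditions and their condition $\sum_t(\beta_t/\alpha_t)^d<\infty$ for some $d>0$ give 4(a). Their conditions (2)–(4) on $\Gamma_j$ give 4(b).

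Assumptions 3 and 4(b) make the factor multiplying $\beta_t$ in (2) bounded. With 4(a), this gives

$$\|\theta_{t+1}-\theta_t\|=O(\beta_t)=o(\alpha_t),\qquad \textstyle\sum_t\alpha_t=\infty.\tag{3}$$

**Lemma 1.** *Under Assumptions 1 and 3, $J$ is bounded, and $\nabla J$ is bounded and Lipschitz.*

## 3. Tracking in Mean Square

**Motivation:** The current transition is correlated with the current parameters. It is nearly independent of the parameters $k$ steps earlier, and for fixed $k$ these eventually differ little from the current ones. We state this principle relative to a scale $m_t$, so that it applies before the critics are known to be bounded.

Let $\mathcal H_t\doteq\sigma(S_0,A_0,\dots,S_t,A_t)$. All parameters at time $t$ are $\mathcal H_t$-measurable. Let $Y_t\doteq(S_t,A_t,S_{t+1},A_{t+1})$. For $y=(s,a,s',a')$ and any function $f$ of $y$, define

$$\nu(y)\doteq d_\mu(s)\mu(a|s)p(s'|s,a)\mu(a'|s'),\qquad \bar f\doteq\sum_y\nu(y)f(y).$$

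**Lemma 2.** *(Averaging) Let Assumption 1 hold. For all large $t$, let $f_t(y)$ be real $\mathcal H_t$-measurable random variables, and let $m_t>0$ be numbers with $m_{t+1}/m_t\to1$. Suppose that for every $y$,*

$$\mathbb E|f_t(y)|=O(m_t),\qquad \mathbb E|f_{t+1}(y)-f_t(y)|=o(m_t).$$

*Then $\mathbb Ef_t(Y_t)=\mathbb E\bar f_t+o(m_t)$.*

**The Critics:** We treat both critics at once by stacking $z_t\doteq(\kappa_t,w_t,\tilde\kappa_t,u_t)$. Then (1) reads

$$z_{t+1}=z_t+\alpha_t\big(h(Y_t)-G_{\theta_t}(Y_t)z_t\big).$$

Here, writing $x,x',\tilde x,\tilde x'$ for $x(s),x(s'),\tilde x(s,a),\tilde x(s',a')$,

$$
G_\theta(y)\doteq\begin{bmatrix}x'x'^\top&A_\theta(y)&0&0\\-A_\theta(y)^\top&\eta I&0&0\\0&0&\tilde x\tilde x^\top&\tilde A_\theta(y)\\0&0&-\tilde A_\theta(y)^\top&\eta I\end{bmatrix},\qquad
h(y)\doteq\begin{bmatrix}i(s')x'\\0\\r(s,a,s')\tilde x\\0\end{bmatrix},
$$

with $A_\theta(y)\doteq x'(x'-\gamma\rho_\theta(s,a)x)^\top$ and $\tilde A_\theta(y)\doteq\tilde x(\tilde x-\gamma\rho_\theta(s',a')\tilde x')^\top$. Since $\rho_\theta$ and its gradient $\psi_\theta$ are bounded, $G_\theta(y)$ is bounded and Lipschitz in $\theta$.

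**Lemma 3.** *Under Assumptions 1–3, there is $\lambda>0$ such that $z^\top\bar G_\theta z\ge\lambda\|z\|^2$ for all $\theta,z$. The vector $z^*_\theta\doteq\bar G_\theta^{-1}\bar h$ is bounded and Lipschitz in $\theta$, and its second and fourth blocks are $w^*_\theta$ and $u^*_\theta$.*

This positivity is the reason Zhang et al. (2020) introduced the ridge term. Applying Lemma 2 with $m_t=1+\mathbb E\|z_t-z^*_{\theta_t}\|^2$ turns it into tracking.

**Theorem 1.** *(Convergence of the critics) Under Assumptions 1–4, $\mathbb E\|z_t-z^*_{\theta_t}\|^2\to0$.*

## 4. Convergence of Off-Policy Actor-Critic

By Remark 1, the following result contains Theorem 3 of Zhang et al. (2020).

**Theorem 2.** *(Convergence of COF-PAC) Under Assumptions 1–4, the iterates of (1)–(2) satisfy*

$$\liminf_t\big(\|\nabla J(\theta_t)\|-\|b(\theta_t)\|\big)\le0\quad\text{almost surely.}$$

As in Konda (2002), the underlying reason is that a bounded objective cannot keep a positive drift. Taking plain expectations is not enough to show this on almost every trajectory. The bias lets the drift have either sign, so gains on some trajectories could be offset by losses on others. Lemma 2, however, still applies after multiplication by the indicator of any event in any $\mathcal H_n$, and this rules out such cancellation.

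**Remark 2.** Equivalently, for every $\epsilon>0$ the iterates enter $\{\theta:\|\nabla J(\theta)\|\le\|b(\theta)\|+\epsilon\}$ infinitely often. These are the sets that "neighborhood" must refer to in the original paraphrase of the theorem, because the set with $\epsilon=0$ can be empty. For example, take one state, two actions with rewards $1$ and $0$, $\gamma=0$, $i=x=1$, one-hot $\tilde x$, uniform $\mu$ and a logistic policy. Then $\hat g=\nabla J/((1+\eta)(1+2\eta))$ and $\nabla J$ never vanishes. On trajectories where $\theta_t$ is bounded, continuity does give a cluster point in the set with $\epsilon=0$.

**Almost Sure Tracking:** Theorem 2 does not use almost sure convergence of the critics. For completeness, we note that the estimates behind Theorem 1 also give it under the original conditions on $\alpha_t$.

**Proposition 1.** *Let Assumptions 1–3 hold. Let $\alpha_t>0$ be deterministic and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Run (1) with any sequence $\theta_t$ such that $\|\theta_{t+1}-\theta_t\|/\alpha_t\to0$ almost surely. Then $z_t-z^*_{\theta_t}\to0$ almost surely.*

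Condition 1 of Zhang et al. (2020) gives $\mathbb E\sum_t(\|\theta_{t+1}-\theta_t\|/\alpha_t)^d<\infty$, so it implies this hypothesis on $\theta_t$. Thus the conclusions of their Theorems 1 and 2 are recovered as well.

## 5. Related Work

The closest work is Zhang et al. (2020), which builds on Konda (2002). The algorithm, the theorem, the matrix form of the critics and the content of Lemmas 1 and 3 are due to Zhang et al. The Taylor expansion of $J$ and the final use of Cauchy–Schwarz follow both works. The difference is that they control the noise on individual trajectories, whereas we control only expectations.

Conditioning on a lagged state is a standard device. It appears in the averaging methods of Kushner and Yin (2003) and in the finite-time analyses of Bhandari et al. (2018) and Srikant and Ying (2019); see Chen and Maguluri (2026) for a recent account. Wu et al. (2020) and Zeng et al. (2021) analyze the mean-square distance to a moving target under Markovian noise, the former with a projected critic. Lemma 2 and Theorem 1 are qualitative versions of these ideas. Those analyses give rates in expectation for prescribed stepsizes. We need no rate, so the lag can stay fixed and no mixing time has to be tracked.

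Testing a limit against fixed events is familiar from mixing in the sense of Rényi (1958), and the use of Fatou's lemma is standard for unbiased stochastic gradients, where the drift has one sign. Our contribution is to use these devices to reduce the almost sure theorem for a biased actor to mean-square tracking. Lauand and Meyn (2024) have previously removed square summability in other stochastic approximation results.

Other recent almost sure analyses use the ODE method. Barakat et al. (2022) reach a conclusion of the same type for a target-based actor-critic, under a boundedness assumption on the iterates. Mahadevan et al. (2026) prove stability and convergence of two-timescale schemes with Markovian noise. They require a globally asymptotically stable equilibrium of the slow ODE, which COF-PAC need not have, as Remark 2 shows.

## 6. Conclusion

We have derived the convergence theorem for COF-PAC from a single averaging lemma, under weaker stepsize conditions than the original ones. The argument uses a fixed behavior policy and gives no rate. Extending it to sampling that depends on the actor is a natural next step.

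## A. Proofs

Sections A.1–A.5 form the complete proof of Theorem 2.

### A.1 Proof of Lemma 1

We have $J(\theta)=\Phi(\pi_\theta)$, where $\Phi$ is a rational function of the table $(\pi(a|s))_{s,a}$. Since $I-\gamma P$ is invertible for every stochastic matrix $P$, the function $\Phi$ is smooth near the compact convex set of all policies. Hence $\Phi$ and its gradient are bounded and Lipschitz on that set. The map $\theta\mapsto\pi_\theta(a|s)$ has the bounded Lipschitz gradient $\mu(a|s)\psi_\theta(s,a)$. The chain rule gives the claim. ∎

### A.2 Proof of Lemma 2

Let $\xi_t(y)\doteq\mathbb I_{\{Y_t=y\}}-\nu(y)$. Then $|\xi_t(y)|\le1$ and $f_t(Y_t)-\bar f_t=\sum_yf_t(y)\xi_t(y)$. The state chain is finite and converges to $d_\mu$ from every initial state. So there are numbers $\epsilon_k\to0$ with

$$\big|\mathbb E[\xi_t(y)\mid\mathcal H_{t-k}]\big|\le\epsilon_k\qquad\text{for all }y\text{ and }t\ge k.\tag{4}$$

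Writing $f_t=(f_t-f_{t-k})+f_{t-k}$ gives

$$\big|\mathbb E[f_t(y)\xi_t(y)]\big|\le\mathbb E|f_t(y)-f_{t-k}(y)|+\epsilon_k\,\mathbb E|f_{t-k}(y)|.$$

Fix $k$, and note that $m_{t-j}/m_t\to1$ for each $j\le k$. The first term is bounded by a sum of $k$ expected increments, so it is $o(m_t)$. The second is eventually at most $c\,\epsilon_km_t$, with $c$ independent of $k$. Sum over $y$, divide by $m_t$, and let $t\to\infty$ and then $k\to\infty$. ∎

### A.3 Proof of Lemma 3

Under $\nu$, both $s$ and $s'$ have law $d_\mu$. The averages of $x'x'^\top$, $\tilde x\tilde x^\top$, $A_\theta(y)$ and $\tilde A_\theta(y)$ are $C$, $\tilde C$, $A(\theta)$ and $\tilde A(\theta)$. The symmetric part of $\bar G_\theta$ is therefore $\operatorname{diag}(C,\eta I,\tilde C,\eta I)$, which is positive definite and independent of $\theta$. Let $\lambda$ be its least eigenvalue.

Then $\|\bar G_\theta z\|\ge\lambda\|z\|$, so $\bar G_\theta$ is invertible and $\|\bar G_\theta^{-1}\|\le1/\lambda$. Thus $z^*_\theta$ is bounded. It is Lipschitz because

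$$z^*_\theta-z^*_{\theta'}=\bar G_\theta^{-1}(\bar G_{\theta'}-\bar G_\theta)z^*_{\theta'}.$$

The first two block rows of $\bar G_\theta z=\bar h$ are $C\kappa+A(\theta)w=X^\top Di$ and $A(\theta)^\top\kappa=\eta w$. Eliminating $\kappa$ gives $w=w^*_\theta$. The last two rows give $u=u^*_\theta$ in the same way. ∎

### A.4 Proof of Theorem 1

Define

$$e_t\doteq z_t-z^*_{\theta_t},\quad N_t\doteq\sqrt{1+\|e_t\|^2},\quad F_t(y)\doteq h(y)-G_{\theta_t}(y)z_t,\quad f_t(y)\doteq e_t^\top F_t(y).$$

Since $z^*_\theta$ and $G_\theta(y)$ are bounded, $z_t$ and $F_t(y)$ are $O(N_t)$. Since they are also Lipschitz in $\theta$, (3) gives

$$
\begin{aligned}
e_{t+1}-e_t&=\alpha_tF_t(Y_t)+o(\alpha_t)=O(\alpha_tN_t),\\
F_{t+1}(y)-F_t(y)&=-\alpha_tG_{\theta_{t+1}}(y)F_t(Y_t)-\big(G_{\theta_{t+1}}(y)-G_{\theta_t}(y)\big)z_t=O(\alpha_tN_t).
\end{aligned}
$$

Expanding the products yields

$$f_t(y)=O(N_t^2),\qquad f_{t+1}(y)-f_t(y)=O(\alpha_tN_t^2),\tag{5}$$

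$$\|e_{t+1}\|^2=\|e_t\|^2+2\alpha_tf_t(Y_t)+o(\alpha_t)N_t^2.\tag{6}$$

Moreover, $\bar h=\bar G_{\theta_t}z^*_{\theta_t}$, so Lemma 3 gives

$$\bar f_t=-e_t^\top\bar G_{\theta_t}e_t\le-\lambda\|e_t\|^2.\tag{7}$$

Let $v_t\doteq\mathbb E\|e_t\|^2$, which is finite because $e_t$ takes finitely many values. Put $m_t\doteq1+v_t=\mathbb EN_t^2$. By (5) and (6), $m_{t+1}/m_t=1+O(\alpha_t)\to1$, and (5) supplies the other hypotheses of Lemma 2. Taking expectations in (6) and using Lemma 2 and (7), we get

$$v_{t+1}\le v_t-2\lambda\alpha_tv_t+o(\alpha_t)(1+v_t).\tag{8}$$

Fix $\delta\in(0,\lambda)$ and put $c\doteq\delta/(2\lambda-\delta)$. For large $t$ the $o(\alpha_t)$ factor is at most $\delta\alpha_t$, so

$$v_{t+1}-c\le\big(1-(2\lambda-\delta)\alpha_t\big)(v_t-c).$$

As $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, iterating gives $\limsup_tv_t\le c$. Now let $\delta\to0$. ∎

### A.5 Proof of Theorem 2

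The product $\Gamma_1(w)\Gamma_2(u)$ is continuous and never zero, so it has a constant sign $\varsigma$, equal to $1$ for the usual positive $\Gamma_j$. For $z=(\kappa,w,\tilde\kappa,u)$ define

$$\phi(\theta,z,y)\doteq|\Gamma_1(w)\Gamma_2(u)|\,\big(w^\top x(s)\big)\big(u^\top\tilde x(s,a)\big)\,\nabla J(\theta)^\top\psi_\theta(s,a).$$

Since $\nabla J$ is Lipschitz, (2) and (3) give

$$\varsigma\big(J(\theta_{t+1})-J(\theta_t)\big)=\beta_t\,\phi(\theta_t,z_t,Y_t)+O(\beta_t^2).\tag{9}$$

By Lemma 1 and Assumptions 3 and 4(b), $\phi$ is bounded. It is also uniformly continuous in $(\theta,z)$ when $\theta$ ranges over $\mathbb R^K$ and $z$ over any bounded set. Put $g_t(y)\doteq\phi(\theta_t,z^*_{\theta_t},y)$. Because $z^*_\theta$ is bounded and Lipschitz, we have two consequences.

* By (3), $g_{t+1}(y)-g_t(y)=o(1)$.
* By Theorem 1, $\phi(\theta_t,z_t,Y_t)-g_t(Y_t)\to0$ in probability, and hence in $L^1$ by boundedness.

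Fix $n$ and an event $B\in\mathcal H_n$. Lemma 2 applies to $\mathbb I_B\,g_t(y)$ for $t\ge n$, with $m_t=1$. Multiplying (9) by $\mathbb I_B$ and taking expectations therefore gives

$$\varsigma\,\mathbb E\big[\mathbb I_B\big(J(\theta_{t+1})-J(\theta_t)\big)\big]=\beta_t\big(\mathbb E[\mathbb I_B\,\bar g_t]+o(1)\big).$$

The left side has bounded partial sums because $J$ is bounded. Since $\sum_t\beta_t=\infty$, it follows that $\liminf_t\mathbb E[\mathbb I_B\,\bar g_t]\le0$. The $\bar g_t$ are uniformly bounded, so Fatou's lemma shows that $L\doteq\liminf_t\bar g_t$ satisfies

$$\mathbb E[\mathbb I_BL]\le0.\tag{10}$$

The class of events satisfying (10) contains the algebra $\bigcup_n\mathcal H_n$. It is closed under monotone limits because $L$ is bounded. By the monotone class theorem it contains $\sigma(\bigcup_n\mathcal H_n)$, and in particular the event $\{L>0\}$. Hence $L\le0$ almost surely.

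Finally, the definition of $\hat g$ and Cauchy–Schwarz give

$$\bar g_t=c_t\,\nabla J(\theta_t)^\top\hat g(\theta_t)\ge c_t\,\|\nabla J(\theta_t)\|\big(\|\nabla J(\theta_t)\|-\|b(\theta_t)\|\big),$$

where $c_t\doteq|\Gamma_1(w^*_{\theta_t})\Gamma_2(u^*_{\theta_t})|$. Since $z^*_\theta$ is bounded, Assumption 4(b) gives $c_t\ge c$ for a constant $c>0$. On a trajectory where the theorem fails, there is $\epsilon>0$ such that $\|\nabla J(\theta_t)\|-\|b(\theta_t)\|\ge\epsilon$ for all large $t$. Then $L\ge c\,\epsilon^2>0$, which has probability zero. ∎

### A.6 Proof of Proposition 1

This section is not needed for Theorem 2. It uses the perturbed Lyapunov function method (Kushner and Yin, 2003).

Fix $y$. A finite ergodic chain converges geometrically, so the $\epsilon_k$ in (4) can be taken summable. Thus $Q_t\doteq\sum_{k\ge0}\mathbb E[\xi_{t+k}(y)\mid\mathcal H_t]$ is uniformly bounded. The variable $M_t\doteq\xi_t(y)+Q_{t+1}-Q_t$ is bounded and $\mathcal H_{t+1}$-measurable, with $\mathbb E[M_t\mid\mathcal H_t]=0$.

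The series $\sum_t\alpha_tM_t$ converges almost surely, being an $L^2$-bounded martingale. The series $\sum_t\alpha_t(Q_t-Q_{t+1})$ converges by Dirichlet's test. Hence, almost surely, the tails $T_t(y)\doteq\sum_{k\ge t}\alpha_k\xi_k(y)$ exist and tend to zero.

Fix a trajectory on which this holds for all $y$ and on which $\|\theta_{t+1}-\theta_t\|=o(\alpha_t)$. Allow $O(\cdot)$ and $o(\cdot)$ to depend on this trajectory. Then (5)–(7) hold with the same derivation. Put

$$V_t\doteq\|e_t\|^2+2\sum_yT_t(y)f_t(y).$$

By (5), $1+V_t=(1+o(1))N_t^2$, which is eventually positive. For each $y$ we have $T_{t+1}f_{t+1}-T_tf_t=T_{t+1}(f_{t+1}-f_t)-\alpha_t\xi_tf_t$. So (5)–(7) give

$$V_{t+1}-V_t=2\alpha_t\bar f_t+o(\alpha_t)N_t^2\le-2\lambda\alpha_tV_t+o(\alpha_t)(1+V_t).$$

This is recursion (8), and the argument following (8) yields $\limsup_tV_t\le0$. Therefore $N_t\to1$, that is, $e_t\to0$. ∎
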